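\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ct}{\check{\tau}}
\newcommand{\ci}{\check{\iota}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Er}{\mathrm{Err}}
\newcommand{\Tr}{\mathrm{Tr}}

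\begin{document}

\title{A short proof of the sharp oracle inequality for semi-Markov
nonparametric regression models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a periodic function observed in continuous time
under L\'evy and semi-Markov noise. A short self-contained proof is given of
the sharp oracle inequality of Barbu, Beltaief and Pergamenshchikov, and its
consequences for robust risks are derived. A fourth cumulant identity replaces
the stochastic calculus, and a contraction in $\Lb_1$ replaces the complex
analysis of the renewal density. The constants are no larger than the original
ones, and the waiting times need only a density and a finite variance.
\end{abstract}

\noindent{\sl MSC:} primary 62G08, secondary 62G05, 60K05

\medskip
\noindent{\sl Keywords:} Sharp oracle inequality; Model selection; Robust
risk; Renewal density; Cumulants.

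\section{Introduction}

Suppose that, for an integer $n\ge1$, we observe the process
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t,\qquad 0\le t\le n,
\end{equation}
in which the $1$-periodic function $S\in\Lb_2[0,1]$ is to be estimated. The noise
\begin{equation}\label{noise}
\xi_t=\varrho_1L_t+\varrho_2z_t
\end{equation}
combines a L\'evy process $L$ with a semi-Markov process $z$ that jumps at the
epochs of a renewal process. Its law $Q$ is known only to lie in a family
$\cQ_n$. With $\|\cdot\|$ the norm of $\Lb_2[0,1]$, the quadratic and robust
risks of an estimator $\wt S$ are
\[
\cR_Q(\wt S,S)=\E_{Q,S}\|\wt S-S\|^2,\qquad
\cR^*_n(\wt S,S)=\sup_{Q\in\cQ_n}\cR_Q(\wt S,S).
\]

For Gaussian noise, the exact asymptotic minimax risk is due to Pinsker
\cite{Pi}, and oracle inequalities with leading factor close to one go back to
Kneip \cite{Kn}. Konev and Pergamenshchikov \cite{KP1,KP2,KP3} built a model
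selection procedure for semimartingale noise and reduced its analysis to moment
bounds for the Fourier coefficients of the noise. Barbu, Beltaief and
Pergamenshchikov \cite{BBP} treated the noise \eqref{noise}. Their main result
is a sharp non-asymptotic oracle inequality, from which robust efficiency
follows.

The proof in \cite{BBP} has two long parts. First, the renewal density is
studied by regularized Fourier inversion and a shift of contour, following
Goldie \cite{Go}. This takes four conditions on the waiting times. Second, the
variance of a weighted sum of squared noise coefficients is bounded by applying
It\^o's formula twice. The centred sum of squared jumps of $z$ is not a
martingale, so a special stochastic calculus is developed, which also uses an
eighth moment of the L\'evy measure. The version for discrete data \cite{BBP2}
keeps these conditions and quotes the renewal result from \cite{BBP}. See
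\cite{PP} for a survey and \cite{BBP3} for an extension to dependent jumps.

Our goal is to replace both parts by short calculations. For the first, the
renewal equation shows that the deviation $\Upsilon$ of the renewal density from
its equilibrium value solves $\Upsilon=f+\psi*\Upsilon$, with $f$ integrable
and $\|\psi\|_1\le1/2$. Hence $\Upsilon$ is integrable. Nothing more is needed
about it, not even boundedness. For the second, the noise has independent
increments once the renewal epochs are given, so its conditional cumulants are
explicit. Removing the conditioning requires only the first two moments of a
sum over the epochs. We also shorten the model selection argument by treating
its cross term with one identity.

Several ingredients have earlier sources. The plan of Section~\ref{s:proofs} is
that of \cite{KP1,KP2,BBP}. Conditioning on the epochs is used for second
moments in \cite[Lemma~6.3]{BBP}. An entrywise bound for the covariances of
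the squared coefficients, and a remainder linear in the noise level, appear in
\cite{BBP2}. The integrability of $\Upsilon$ is a classical fact going back to
Stone \cite{St}. Our proof of it is an elementary substitute for the Banach
algebra approach (see \cite{Sg}) and uses the splitting behind Mineka's coupling
\cite{Mi,Li}. The formula for moments in terms of cumulants is standard
\cite{LS}.

Sections~\ref{s:cond} and~\ref{s:ms} describe the model and the procedure, and
Section~\ref{s:main} states the results. The renewal estimates are in
Section~\ref{s:ren} and the moment bounds for the noise in
Section~\ref{s:prop}. Section~\ref{s:proofs} completes the proofs. The Appendix
recovers the inequalities of \cite{BBP} with their explicit constants.

\section{Main conditions}\label{s:cond}

The two components of \eqref{noise} are
\[
L_t=\check\varrho\,w_t+\sqrt{1-\check\varrho^2}\,\check L_t,
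\qquad z_t=\sum_{k=1}^{N_t}Y_k .
\]
Here $0\le\check\varrho\le1$, $w$ is a standard Brownian motion, and $\check L$
is a compensated pure jump L\'evy process with L\'evy measure $\Pi$. The
variable $N_t$ counts the epochs $T_k=\tau_1+\dots+\tau_k$, $k\ge1$, in $[0,t]$.
Both $(Y_k)$ and $(\tau_k)$ are i.i.d.\ sequences, $\tau_k>0$, and
$w,\check L,(Y_k),(\tau_k)$ are independent. Writing
$\Pi(x^m)=\int x^m\,\Pi(\dd x)$, we normalize by $\Pi(x^2)=1$, $\E Y_1=0$ and
$\E Y_1^2=1$. One condition is in force throughout.

\medskip
\noindent$\Hb$) {\em The variable $\tau_1$ has a density $g$, and
$\E\tau_1^2$, $\E Y_1^4$ and $\Pi(x^4)$ are finite.}

\begin{remark}
The hypotheses of \cite{BBP} imply $\Hb)$. They further require
$\Pi(x^8)<\infty$, two local regularity properties of $g$, an exponential
moment of $\tau_1$, and an integrable Fourier transform of $g$. The last
requirement fails for the exponential and uniform densities, which
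satisfy $\Hb)$.
\end{remark}

Put $\ct=\E\tau_1$ and $\sigma_Q=\varrho_1^2+\varrho_2^2/\ct$, and assume
$\sigma_Q>0$. Let $g_k$ be the density of $T_k$. The renewal density and its
deviation are
\[
\rho(t)=\sum_{k\ge1}g_k(t),\qquad \Upsilon(t)=\rho(t)-1/\ct,\qquad t\ge0.
\]

For the robust risk, as in \cite{BBP}, the parameters
$\varrho_1,\varrho_2,\check\varrho$ vary, while $g$, $\Pi$ and the law of $Y_1$
are fixed. We let $\cQ_n$ be any family of such laws that contains the law of
$\sqrt{\varsigma^*}\,w$ and satisfies
\begin{equation}\label{family}
\sup_{Q\in\cQ_n}\sigma_Q\le\varsigma^*,\qquad
\varsigma^*=\varsigma^*(n)=n^{o(1)}.
\end{equation}
Here $a_n=n^{o(1)}$ means $\ln a_n/\ln n\to0$. The family
(2.9)--(2.10) of \cite{BBP} is of this kind.

\section{Model selection}\label{s:ms}

We recall the procedure of \cite{KP3,BBP}. Fix an orthonormal basis
$(\phi_j)_{j\ge1}$ of $\Lb_2[0,1]$, extended periodically, with
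$|\phi_j|\le\phi_*$ for $j\le n$. The bound $\phi_*\ge1$ may depend on $n$. For
the trigonometric basis
\[
\Tr_1=1,\qquad \Tr_{2p}(t)=\sqrt2\cos2\pi pt,\qquad
\Tr_{2p+1}(t)=\sqrt2\sin2\pi pt,
\]
we take $\phi_*=\sqrt2$. Put $I_n(f)=\int_0^nf\,\dd\xi$. The coefficient
$\theta_j=\int_0^1S\phi_j\,\dd t$ is estimated by
\begin{equation}\label{coef}
\wh\theta_j=\frac1n\int_0^n\phi_j\,\dd y=\theta_j+\frac{\zeta_j}{\sqrt n},
\qquad \zeta_j=\frac{I_n(\phi_j)}{\sqrt n}.
\end{equation}
We write $\theta,\wh\theta,\zeta$ for the vectors of the first $n$ coordinates.
Products of vectors are taken coordinatewise, and $(\cdot,\cdot)$ and $|\cdot|$
are the Euclidean scalar product and norm.

Let $\Lambda\subset[0,1]^n$ be a nonempty finite set of weights, and put
\[
\wh S_\lambda=\sum_{j=1}^n\lambda(j)\wh\theta_j\phi_j,\qquad
\ci=\#\Lambda,\qquad
|\Lambda|_*=1+\max_{\lambda\in\Lambda}\sum_{j=1}^n\lambda(j).
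\]
Given $\delta>0$ and an estimator $\wh\sigma_n$ of $\sigma_Q$, the selected
estimator is $\wh S_*=\wh S_{\wh\lambda}$, where $\wh\lambda$ minimizes over
$\Lambda$ the cost
\begin{equation}\label{cost}
J_n(\lambda)=|\lambda\wh\theta|^2
-2\sum_{j=1}^n\lambda(j)\Big(\wh\theta_j^2-\frac{\wh\sigma_n}n\Big)
+\frac{\delta\wh\sigma_n|\lambda|^2}n .
\end{equation}
When $\sigma_Q$ is unknown, one may use
\begin{equation}\label{sighat}
\wh\sigma_n=\sum_{\sqrt n<j\le n}\Big(\frac1n\int_0^n\Tr_j\,\dd y\Big)^2 .
\end{equation}

For efficient estimation, $\Lambda$ is made of Pinsker weights. Take integers
$k^*\to\infty$ with $k^*=o(\ln n)$, and $\varepsilon\in(0,1)$ with
$\varepsilon\to0$ and $\varepsilon=n^{o(1)}$. With $[\cdot]$ the integer part, set
\[
\upsilon_n=n/\varsigma^*,\qquad j_*=1+[\ln\upsilon_n],\qquad
\cA=\{1,\dots,k^*\}\times\{\varepsilon,2\varepsilon,\dots,[\varepsilon^{-2}]\varepsilon\}.
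\]
Then $\Lambda=\{\lambda_\alpha:\alpha=(\beta,l)\in\cA\}$, where
\begin{equation}\label{weights}
\lambda_\alpha(j)=\mathbf 1_{\{j<j_*\}}
+\big(1-(j/\omega_\alpha)^\beta\big)\mathbf 1_{\{j_*\le j\le\omega_\alpha\}},
\end{equation}
$\omega_\alpha=(d_\beta l\upsilon_n)^{1/(2\beta+1)}$ and
$d_\beta=(\beta+1)(2\beta+1)/(\beta\pi^{2\beta})$. Since $d_\beta<1$ and
$l\le1/\varepsilon$, this set satisfies
\begin{equation}\label{size}
\ci=n^{o(1)},\qquad |\Lambda|_*\le n^{1/3+o(1)}.
\end{equation}

\section{Main results}\label{s:main}

Apart from $\sigma_Q$, the noise enters our bounds through the single constant
\begin{equation}\label{M}
\M=8+30u+12\ct\,\E Y_1^4+\Pi(x^4),\qquad
u=\ct\,\|\Upsilon\|_1=\ct\int_0^\infty|\Upsilon(t)|\,\dd t.
\end{equation}
It is finite by Proposition~\ref{p:ren}.

\begin{theorem}\label{t:oracle}
Under $\Hb)$, for every $n\ge1$, $0<\delta\le1/6$ and estimator $\wh\sigma_n$,
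\begin{equation}\label{oracle}
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-2\delta}
\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+\frac{2\ci\,\sigma_Q\phi_*^4\M}{n\delta}
+\frac{4|\Lambda|_*}{n}\,\E_{Q,S}|\wh\sigma_n-\sigma_Q| .
\end{equation}
\end{theorem}

The last term is controlled as follows.

\begin{proposition}\label{p:sigma}
Under $\Hb)$, if $S$ is continuously differentiable on $[0,1]$, the estimator
\eqref{sighat} satisfies, for every $n\ge1$,
\[
\E_{Q,S}|\wh\sigma_n-\sigma_Q|\le\frac{4\|\dot S\|^2+\sigma_Q\M}{\sqrt n}.
\]
\end{proposition}

Together these give the oracle inequality for the robust risk.

\begin{theorem}\label{t:robust}
Assume $\Hb)$ and \eqref{family}. Let $S$ be continuously differentiable on
$[0,1]$, and use \eqref{sighat} and \eqref{weights}. For every $n\ge1$ and
$0<\delta\le1/6$,
\[
\cR_n^*(\wh S_*,S)\le\frac{1+3\delta}{1-2\delta}
\min_{\lambda\in\Lambda}\cR_n^*(\wh S_\lambda,S)+\frac{\mathbf U_n^*(S)}{n\delta},
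\]
where
\[
\mathbf U_n^*(S)=2\ci\,\varsigma^*\phi_*^4\M
+\frac{|\Lambda|_*}{\sqrt n}\big(4\|\dot S\|^2+\varsigma^*\M\big).
\]
If $\phi_*=n^{o(1)}$, then
$\sup_{\|\dot S\|\le r}\mathbf U_n^*(S)=o(n^\gamma)$ for all $r,\gamma>0$.
\end{theorem}

We turn to efficiency. For an integer $k\ge1$ and $r>0$, let $W_r^k$ be the set
of $1$-periodic functions $f\in C^k(\bbr)$ with
$\sum_{i=0}^k\|f^{(i)}\|^2\le r$. Its Pinsker constant is
\[
r_k^*=\big((2k+1)r\big)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}.
\]

\begin{theorem}\label{t:eff}
Assume $\Hb)$ and \eqref{family}. Use the trigonometric basis, \eqref{sighat},
\eqref{weights}, and $\delta=\delta_n\to0$ with $\delta_n=n^{o(1)}$. Then
\[
\limsup_{n\to\infty}\upsilon_n^{2k/(2k+1)}
\sup_{S\in W_r^k}\cR_n^*(\wh S_*,S)\le r_k^*.
\]
\end{theorem}

\begin{corollary}\label{c:eff}
Under the same assumptions, with the infimum taken over all estimators,
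\[
\lim_{n\to\infty}\upsilon_n^{2k/(2k+1)}
\inf_{\wt S}\sup_{S\in W_r^k}\cR_n^*(\wt S,S)=r_k^*.
\]
\end{corollary}

\begin{remark}
These statements contain Theorems 4.1, 4.3, 4.4 and 4.7, Proposition 4.2 and
Corollary 4.8 of \cite{BBP}; the constants are compared in the Appendix. The
second condition on $\delta_n$ is printed in \cite[(4.16)]{BBP} as
$n^\gamma\delta_n\to0$ for all $\gamma>0$. The example
$\delta_n=(6+\ln n)^{-1}$ given there shows that the limit $+\infty$ is meant,
and we read it so. The lower bound in Corollary~\ref{c:eff} concerns only
Gaussian white noise. It is quoted from the literature, as in \cite{BBP}, and
is used nowhere else.
\end{remark}

\section{Renewal density}\label{s:ren}

In this section functions are extended by zero to the negative half-line,
identities between them hold almost everywhere, and $\eb_x$ is the unit mass at
$x$. The function $\rho$ is locally integrable, because
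$\int_0^t\rho=\sum_k\Pb(T_k\le t)\le e^t\sum_k(\E e^{-\tau_1})^k$.
We begin with a classical property of convolution powers (cf.\ \cite{Mi,Li}).

\begin{lemma}\label{l:shift}
For every $x>0$, $\|g_k*(\eb_0-\eb_x)\|_1\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
The norm is subadditive in $x$, so we may take $x$ small. By continuity of
translation in $\Lb_1$, the function $a(t)=\frac12\min\{g(t),g(t+x)\}$ then has
integral $p/2>0$. We have $g=a*(\eb_0+\eb_x)+b$ with $b\ge0$ and $\int b=1-p$.
Expanding the $k$th convolution power gives
\[
\|g_k*(\eb_0-\eb_x)\|_1\le\sum_{i=0}^k\binom ki p^i(1-p)^{k-i}v_i,
\]
where $v_i$ is the total variation of
$2^{-i}(\eb_0+\eb_x)^{*i}*(\eb_0-\eb_x)$. Binomial coefficients are unimodal,
so $v_i=2^{1-i}\binom{i}{[i/2]}\to0$. The lemma follows, since a binomial
$(k,p)$ variable tends to infinity in probability.
\end{proof}

\begin{proposition}\label{p:ren}
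Under $\Hb)$, $\|\Upsilon\|_1<\infty$.
\end{proposition}

\begin{proof}
Let $\chi$ be the indicator of $[0,\infty)$ and $q=(\chi-\chi*g)/\ct$. Thus
$q(t)=\Pb(\tau_1>t)/\ct$ is a probability density on $[0,\infty)$, with mean
$\|\chi-\chi*q\|_1=\E\tau_1^2/(2\ct)<\infty$. The renewal equation
$\rho-g*\rho=g$ gives $q*\rho=\chi*g/\ct=\chi/\ct-q$. As
$\Upsilon=\rho-\chi/\ct$, we obtain
\[
\Upsilon-g*\Upsilon=g-q\in\Lb_1,\qquad
q*\Upsilon=(\chi-\chi*q)/\ct-q\in\Lb_1 .
\]
By Lemma~\ref{l:shift} and dominated convergence, we can fix $k$ so that
$\psi=g_k-g_k*q$ satisfies
\[
\|\psi\|_1\le\int_0^\infty\|g_k*(\eb_0-\eb_x)\|_1\,q(x)\,\dd x\le\frac12 .
\]
By telescoping,
\[
f:=\Upsilon-\psi*\Upsilon
=(\eb_0+g_1+\dots+g_{k-1})*(\Upsilon-g*\Upsilon)+g_k*(q*\Upsilon)\in\Lb_1 .
\]
Hence $\int_0^t|\Upsilon|\le\|f\|_1+\frac12\int_0^t|\Upsilon|$ for every $t$.
These integrals are finite, so $\|\Upsilon\|_1\le2\|f\|_1$.
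\end{proof}

For a bounded measurable function $h$, put
\[
\Delta(h)=\ct\sum_{k\le N_n}h(T_k)-\int_0^nh(t)\,\dd t .
\]

\begin{corollary}\label{c:ren}
If $|h|\le1$, then $|\E\Delta(h)|\le u$. If moreover $n\ge u$, then
\[
\ct\,\E N_n\le2n\qquad\text{and}\qquad\E\Delta^2(h)\le(2\ct+6u)\,n .
\]
\end{corollary}

\begin{proof}
We have $\E\Delta(h)=\ct\int_0^nh\Upsilon$ and
$\ct\,\E N_n=\ct\int_0^n\rho\le n+u$, which gives the first two bounds. For
$k<l$ the pair $(T_k,T_l)$ has density $g_k(s)g_{l-k}(t-s)$, and these
densities add up to $\rho(s)\rho(t-s)$. Expanding the square, we get
\[
\E\Delta^2(h)=\ct^2\int_0^nh^2\rho
+2\ct\iint_{0<s<t<n}h(s)h(t)
\big(\ct\rho(s)\Upsilon(t-s)-\Upsilon(t)\big)\,\dd t\,\dd s .
\]
Integrating first in $t$ bounds this by $2\ct n+2(2nu+nu)$.
\end{proof}

\section{Properties of the regression model}\label{s:prop}

From now on we drop the indices of $\E_{Q,S}$ and write
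\[
\sigma=\sigma_Q,\qquad C=\sigma\phi_*^2u,\qquad D=\sigma\phi_*^4\M,\qquad
B(\lambda)=\sum_{j=1}^n\lambda(j)(\zeta_j^2-\sigma).
\]
By \eqref{M}, $C\le D/30$ and $\sigma+C\le D/8$. We shall use twice that
\begin{equation}\label{elem}
(2|v|-c)_+\le v^2/c\qquad(v\in\bbr,\ c>0).
\end{equation}

Let $\cG$ be the $\sigma$-field generated by $(T_k)_{k\ge1}$, and let $f$ be
bounded and measurable. Given $\cG$, the variable $I_n(f)$ is the sum of the
independent centred variables $\varrho_1\int_0^nf\,\dd L$ and
$\varrho_2f(T_k)Y_k$, $k\le N_n$. Their cumulants add, and those of the first
are read from the L\'evy--Khintchine formula. So the second and fourth
conditional cumulants of $I_n(f)$ are
\begin{gather}
\varrho_1^2\int_0^nf^2\,\dd t+\varrho_2^2\sum_{k\le N_n}f^2(T_k),\label{k2}\\
\varrho_1^4(1-\check\varrho^2)^2\,\Pi(x^4)\int_0^nf^4\,\dd t
+\varrho_2^4(\E Y_1^4-3)\sum_{k\le N_n}f^4(T_k).\label{k4}
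\end{gather}
By polarization, the joint cumulants are given by the same formulas with
$f_1f_2$ and $f_1f_2f_3f_4$ in place of $f^2$ and $f^4$. In particular, since
$\int_0^n\phi_i\phi_j\,\dd t=n\mathbf 1_{\{i=j\}}$,
\begin{equation}\label{cov}
\E(\zeta_i\zeta_j\mid\cG)=\sigma\mathbf 1_{\{i=j\}}+\Gamma_{ij},\qquad
\Gamma_{ij}=\frac{\varrho_2^2}{\ct n}\,\Delta(\phi_i\phi_j).
\end{equation}

\begin{proposition}\label{p:lin}
For $i,j\le n$ and $x\in\bbr^n$,
\[
|\E\zeta_i\zeta_j-\sigma\mathbf 1_{\{i=j\}}|\le C/n,\qquad
\E(x,\zeta)^2\le(\sigma+C)|x|^2 .
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{cov}, Corollary~\ref{c:ren} and
$\varrho_2^2/\ct\le\sigma$. It implies the second, because
$(\sum_j|x_j|)^2\le n|x|^2$.
\end{proof}

As $\E\zeta_j=0$, it follows that for $\lambda\in[0,1]^n$, extended by zero,
\begin{equation}\label{bv}
\Big|\cR_Q(\wh S_\lambda,S)-\sum_{j\ge1}(1-\lambda(j))^2\theta_j^2
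-\frac{\sigma|\lambda|^2}n\Big|\le\frac Cn .
\end{equation}

\begin{proposition}\label{p:quad}
For $\lambda\in[0,1]^n$ and $0<a\le5$,
\[
\E\big(2|B(\lambda)|-a\sigma|\lambda|^2\big)_+\le D/a .
\]
\end{proposition}

\begin{proof}
If $n<u$, Proposition~\ref{p:lin} already gives
$2\E|B(\lambda)|\le4n\sigma+2C\le6C\le D/5$.

Let $n\ge u$ and $\lambda\ne0$. Centred variables with finite fourth moments
satisfy
\[
\E X^2Z^2=\E X^2\,\E Z^2+2(\E XZ)^2+\operatorname{cum}(X,X,Z,Z).
\]
Applying this given $\cG$ and using \eqref{cov}, we find
\begin{equation}\label{key}
\E\big((\zeta_i^2-\sigma)(\zeta_j^2-\sigma)\mid\cG\big)
=\Gamma_{ii}\Gamma_{jj}+2\big(\sigma\mathbf 1_{\{i=j\}}+\Gamma_{ij}\big)^2+K_{ij},
\end{equation}
where $n^2K_{ij}$ is \eqref{k4} with $\phi_i^2\phi_j^2$ in place of $f^4$. By
Corollary~\ref{c:ren},
\[
\E\Gamma_{ij}^2\le\frac{\sigma^2\phi_*^4}{n}(2\ct+6u),\qquad
\E K_{ij}\le\frac{\sigma^2\phi_*^4}{n}\big(\Pi(x^4)+2\ct\,\E Y_1^4\big).
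\]
The right side of \eqref{key} is at most
$4\sigma^2\mathbf 1_{\{i=j\}}+\frac12(\Gamma_{ii}^2+\Gamma_{jj}^2)
+4\Gamma_{ij}^2+K_{ij}$. Since $\E Y_1^4\ge1$, we conclude that
\[
\E(\zeta_i^2-\sigma)(\zeta_j^2-\sigma)
\le4\sigma^2\mathbf 1_{\{i=j\}}+\sigma^2\phi_*^4(\M-8)/n .
\]
Multiplying by $\lambda(i)\lambda(j)\ge0$ and summing gives
$\E B^2(\lambda)\le\sigma D|\lambda|^2$. Now apply \eqref{elem} with
$c=a\sigma|\lambda|^2$.
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Theorem \ref{t:oracle}}

Put $\Er(\lambda)=\|\wh S_\lambda-S\|^2$ and
$W(\lambda)=2B(\lambda)-\delta\sigma|\lambda|^2$. By \eqref{coef} and
\eqref{cost},
\begin{equation}\label{err}
\Er(\lambda)=J_n(\lambda)+\|S\|^2+\frac{2(\lambda\theta,\zeta)}{\sqrt n}
+\frac{W(\lambda)}n
+\frac{\sigma-\wh\sigma_n}n\sum_{j=1}^n\big(2\lambda(j)+\delta\lambda^2(j)\big).
\end{equation}
For $\lambda\in\Lambda$ the last sum lies in $[0,(2+\delta)|\Lambda|_*]$. For
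the cross term, expanding $|x\wh\theta|^2$ gives the identity
\begin{equation}\label{cross}
\frac{2(x\theta,\zeta)}{\sqrt n}
=\delta|x\wh\theta|^2-\frac{\delta|x\zeta|^2}{n}+V(x),\qquad
V(x)=\frac{2\big((1-\delta x)x\theta,\zeta\big)}{\sqrt n}-\delta|x\theta|^2 .
\end{equation}
Fix $\lambda_0\in\Lambda$ and take $x=\wh\lambda-\lambda_0$. Then
$|x\wh\theta|^2=\|\wh S_*-\wh S_{\lambda_0}\|^2\le2\Er(\wh\lambda)+2\Er(\lambda_0)$.
Since $J_n(\wh\lambda)\le J_n(\lambda_0)$, \eqref{err} and \eqref{cross} yield
\begin{align}
(1-2\delta)\Er(\wh\lambda)\le{}&(1+2\delta)\Er(\lambda_0)+V(\wh\lambda-\lambda_0)
+\frac{W(\wh\lambda)-W(\lambda_0)}n\notag\\
&+\frac{(2+\delta)|\Lambda|_*}{n}\,|\wh\sigma_n-\sigma| .\label{basic}
\end{align}

We bound $V(\wh\lambda-\lambda_0)$ and $W(\wh\lambda)$ by the sums over
$\lambda\in\Lambda$ of the positive parts of $V(\lambda-\lambda_0)$ and
$W(\lambda)$. For $V$ we use \eqref{elem} and Proposition~\ref{p:lin}, noting
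that $\lambda-\lambda_0\in[-1,1]^n$ and that $V(x)=0$ when $x\theta=0$. For $W$
we use Proposition~\ref{p:quad}. This gives
\[
\E V(\wh\lambda-\lambda_0)\le\frac{\ci(1+\delta)^2(\sigma+C)}{n\delta},\qquad
\E W(\wh\lambda)\le\frac{\ci D}\delta .
\]
By Proposition~\ref{p:lin} and \eqref{bv},
\[
-\E W(\lambda_0)\le2C+\delta\sigma|\lambda_0|^2
\le(2+\delta)C+n\delta\,\E\,\Er(\lambda_0).
\]
For $\delta\le1/6$ we have
\[
(1+\delta)^2(\sigma+C)+D+\delta(2+\delta)C
\le\Big(\frac{49}{288}+1+\frac{13}{1080}\Big)D\le\frac43D .
\]
Taking expectations in \eqref{basic}, we therefore get
\[
(1-2\delta)\cR_Q(\wh S_*,S)\le(1+3\delta)\cR_Q(\wh S_{\lambda_0},S)
+\frac{4\ci D}{3n\delta}+\frac{13|\Lambda|_*}{6n}\,\E|\wh\sigma_n-\sigma| .
\]
Divide by $1-2\delta\ge2/3$ and minimize over $\lambda_0$. \qed

\subsection{Proof of Proposition \ref{p:sigma}}

We apply Section~\ref{s:prop} to the trigonometric basis, for which
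$C=2\sigma u$ and $D=4\sigma\M$. With $\lambda(j)=\mathbf 1_{\{j>\sqrt n\}}$,
\[
\wh\sigma_n-\sigma=|\lambda\theta|^2+\frac{2(\lambda\theta,\zeta)}{\sqrt n}
+\frac{B(\lambda)}n-\frac{[\sqrt n]}n\,\sigma .
\]
For $j\ge2$ the primitive $\int_0^t\Tr_j$ vanishes at $t=0,1$ and has norm at
most $\sqrt3/(2\pi[j/2])\le1/j$. Integration by parts gives
$|\theta_j|\le\|\dot S\|/j$, whence
$|\lambda\theta|^2\le2\|\dot S\|^2/\sqrt n$. Proposition~\ref{p:lin}, and
Proposition~\ref{p:quad} with $a=4/\sqrt n$, give
\[
\frac{2\E|(\lambda\theta,\zeta)|}{\sqrt n}\le|\lambda\theta|^2+\frac{\sigma(1+2u)}n,
\qquad
\frac{\E|B(\lambda)|}n\le\frac{\sigma(2+\M/2)}{\sqrt n}.
\]
Thus $\sqrt n\,\E|\wh\sigma_n-\sigma|\le4\|\dot S\|^2+\sigma(4+2u+\M/2)$, and
$4+2u\le\M/2$. \qed

\subsection{Proof of Theorem \ref{t:robust}}

Insert Proposition~\ref{p:sigma} in \eqref{oracle}. Use
$\sigma_Q\le\varsigma^*$, $4\delta\le1$ and $\cR_Q\le\cR_n^*$ on the right, and
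take the supremum over $Q$ on the left. The last assertion follows from
\eqref{family} and \eqref{size}. \qed

\subsection{Proof of Theorem \ref{t:eff}}

For large $n$ the point $\alpha=(k,[r/\varepsilon]\varepsilon)$ belongs to
$\cA$. Put $\lambda=\lambda_\alpha$ and
$\omega=\omega_\alpha\sim(d_kr\upsilon_n)^{1/(2k+1)}$. Then $j_*\to\infty$,
$j_*=o(\omega)$ and $\omega=o(n)$. For large $n$ and all $j\ge1$ we have
$1-\lambda(j)\le(j/\omega)^k\mathbf 1_{\{j\ge j_*\}}$, and Parseval's identity
gives $\sum_j(\pi(j-1))^{2k}\theta_j^2\le r$ on $W_r^k$. Hence, uniformly on
$W_r^k$,
\[
\sum_{j\ge1}(1-\lambda(j))^2\theta_j^2\le\frac{(1+o(1))\,r}{(\pi\omega)^{2k}}
\sim\frac{k}{(k+1)(2k+1)}\,\frac\omega{\upsilon_n}.
\]
Also, for $Q\in\cQ_n$,
\[
\frac{\sigma_Q|\lambda|^2}n\le\frac{|\lambda|^2}{\upsilon_n}
\sim\frac\omega{\upsilon_n}\int_0^1(1-t^k)^2\,\dd t
=\frac{2k^2}{(k+1)(2k+1)}\,\frac\omega{\upsilon_n}.
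\]
The two right sides add up to
$k\omega/((k+1)\upsilon_n)\sim r_k^*\upsilon_n^{-2k/(2k+1)}$. The remainders in
\eqref{bv} and Theorem~\ref{t:robust} are uniformly at most $n^{-1+o(1)}$,
which is of smaller order. Since $\delta_n\to0$, the theorem follows. \qed

\subsection{Proof of Corollary \ref{c:eff}}

Pinsker's lower bound (\cite{Pi}; for this ball see \cite[Theorem~6.1]{KP2})
states that in the model $\dd X_t=S(t)\dd t+\upsilon^{-1/2}\dd w_t$,
$0\le t\le1$, the minimax quadratic risk over $W_r^k$ is at least
$(r_k^*+o(1))\upsilon^{-2k/(2k+1)}$ as $\upsilon\to\infty$. The family $\cQ_n$
contains the law of $\sqrt{\varsigma^*}\,w$. Under this law the process
$X_t=n^{-1}\sum_{i=0}^{n-1}(y_{i+t}-y_i)$ is sufficient for $S$ and follows
Pinsker's model with $\upsilon=\upsilon_n$. This gives the lower bound, and
Theorem~\ref{t:eff} gives the upper one. \qed

\appendix
\section{Appendix: comparison of the constants}

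Theorem 4.1 and Proposition 4.2 of \cite{BBP} assert, in the settings of our
Theorem~\ref{t:oracle} and Proposition~\ref{p:sigma} respectively, that
\begin{gather}
\cR_Q(\wh S_*,S)\le\frac{1+3\delta}{1-3\delta}
\min_{\lambda\in\Lambda}\cR_Q(\wh S_\lambda,S)
+\frac{\Psi_Q+10|\Lambda|_*\E|\wh\sigma_n-\sigma|}{n\delta},\label{old1}\\
\E|\wh\sigma_n-\sigma|\le\frac{6\|\dot S\|^2+\mathbf c_Q^*}{\sqrt n}.\label{old2}
\end{gather}
Theorem 4.3 there is obtained by inserting \eqref{old2} in \eqref{old1}. With
$|\rho|_*=\sup\rho$, $\varkappa_Q=\varrho_1^2+\varrho_2^2|\rho|_*$, and $\phi_*$
for the bound also written $\phi_{\max}$ in \cite{BBP}, the constants are
\begin{align*}
\Psi_Q&=4\varkappa_Q\ci+(5+4\ci/\sigma)
\big(C+\phi_*^4(1+\sigma^2)^3\,\check{\mathbf l}\big),\\
\mathbf c_Q^*&=\sigma+2\varkappa_Q+C+\phi_*^4(1+\sigma^2)^2\,\check{\mathbf l},\\
\check{\mathbf l}&=(4\ct^2+8)\|\Upsilon\|_1+5
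+13(1+\ct)^2(1+|\rho|_*^2)\,\E Y_1^4+4\Pi(x^4).
\end{align*}
As $30\ct\le12\ct^2+24$, a termwise comparison gives
$\M\le3\check{\mathbf l}$. Together with $3\sigma\le(1+\sigma^2)^2$ and
$2\sigma\le1+\sigma^2$, this yields
\[
\sigma\M\le(1+\sigma^2)^2\,\check{\mathbf l}\le\mathbf c_Q^*,\qquad
2\ci\,\sigma\phi_*^4\M\le\frac{\ci}{\sigma}\,\phi_*^4(1+\sigma^2)^3\,
\check{\mathbf l}\le\Psi_Q .
\]
So Theorem~\ref{t:oracle} implies \eqref{old1}, and Proposition~\ref{p:sigma}
implies \eqref{old2}.

These constants are finite under the hypotheses of \cite{BBP}. An integrable
Fourier transform gives $g$ a bounded version, and then
$\rho=g+g*\rho\le(1+\|\Upsilon\|_1)\sup g+1/\ct$.

\end{document}
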